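# Learning from Uncertain Similarity and Unlabeled Data: A One-Pass Proof of the Estimation Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimation error bounds in weakly supervised learning are usually assembled from McDiarmid's inequality, symmetrization and the contraction lemma. Wei et al. (2025) take this route to the main theorem on Uncertain Similarity and Unlabeled Learning (USimUL). We give a self-contained proof that invokes none of the three. A three-line inequality trades one centered loss term for one random sign, and a single pass through the sample then yields the bound, with smaller constants. The accompanying risk identity takes one line. We also identify a normalization error that prevents the two printed theorems from being combined, and we repair it.

## Introduction

Similarity-based learning trains a classifier from information about which instances share a label (Bao, Niu, and Sugiyama 2018). In USimUL (Wei et al. 2025), the learner receives unlabeled instances together with triplets whose first member shares its label with at least one of the other two. Theorem 4 of that paper rewrites the classification risk using two corrected losses. The main result, Theorem 6, bounds the estimation error of the resulting empirical risk minimizer.

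However, the work behind that bound lies in three imported results. McDiarmid's inequality needs a martingale argument over the sample. Symmetrization needs a second sample and a sign-swapping argument. Contraction needs another induction over the sample. The resulting deviation bounds are then joined by a union bound.

Our observation is that symmetrization is unnecessary. The contraction argument needs two copies of the loss with opposite signs, and a centered loss $\mathbb E g-g$ already contains them. The argument can therefore be applied directly to one observation. What it gives is a supermartingale inequality, so the same pass through the sample also gives concentration. Our contributions are:

(1) We prove the estimation error bound under the original sampling assumption, with constants no larger than the original ones. **Appendices C and D contain the entire proof.**

(2) We obtain the risk identity by drawing a line through two points.

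(3) We show that the printed estimator is biased for the classification risk, and we derive valid guarantees for that risk, including one for dependent triplets.

Our Theorems 4 and 6 are numbered to match their counterparts. We use no lemma of the original paper.

## Related Work

**Risk Rewriting.** Bao, Niu, and Sugiyama (2018) rewrite the risk for similar pairs and unlabeled data. Lu et al. (2019) treat two arbitrary mixtures by solving a linear system, and Wei et al. use the same method. Chiang and Sugiyama (2023) unify such identities through decontamination matrices. Huang et al. (2025) give position-wise marginals, risk identities and error bounds for tuples under general label constraints. The marginals in our Lemma 3 and the identity in our Theorem 4 are instances of these known formulas.

**Estimation Error Bounds.** The closest bounds, those of Bao et al., Lu et al. and Huang et al., rest on standard Rademacher theory (Mohri, Rostamizadeh, and Talwalkar 2018). The shortest version of that route known to us compares each classifier with a fixed risk minimizer (Shalev-Shwartz and Ben-David 2014, Chapter 26). We borrow this comparison, which accounts for our factor 2 in place of 4. That version still needs all three results above.

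**One-Coordinate Arguments.** Carrying an arbitrary offset, and removing an absolute value by exchanging two hypotheses, are devices from the contraction proof of Meir and Zhang (2003); see also Maurer (2016). Potentials that combine an observed past with a randomly signed future come from online learning (Rakhlin, Shamir, and Sridharan 2012). The exponential-moment step is that of Hoeffding (1963) and Azuma (1967), which also underlies McDiarmid's inequality. Our contribution is the direct proof of Lemma 5 and its use to merge these steps.

## Methodology

This section fixes the setting, rewrites the risk and states the error bound.

### Preliminaries

**Ordinary Classification.** Let $(x,y)\in\mathcal X\times\{+1,-1\}$ have class priors $\pi_\pm\in(0,1)$ with $\pi_+\ne\pi_-$. Write $P_\pm$ for the class-conditional laws and $P_U=\pi_+P_++\pi_-P_-$ for the marginal. Given a loss $\ell\ge0$, the classification risk of $f:\mathcal X\to\mathbb R$ is $R(f)=\mathbb E\,\ell(f(x),y)$.

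**Rademacher Complexity.** For a class $\mathcal F$ and a probability law $Q$, put

$$
\mathfrak R_n^Q(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(x_i),
$$

where the $x_i\sim Q$ and the uniform signs $\sigma_i$ are all independent. We adopt the usual conventions that make such expressions meaningful. Each $f$ is integrable under the sampling laws, and each is a pointwise limit of a sequence from one fixed countable subclass of $\mathcal F$.

### Uncertain Similarity and Unlabeled Learning

**Definition 1 (Uncertain Similarity Triplet).** *Take independent labeled examples $(x,y),(x',y'),(x'',y'')$, condition on the event $Y=\{y=y'\text{ or }y=y''\}$, and discard the labels.*

The data are $N_{US}$ independent triplets and, independently, $N_U$ draws from $P_U$. Wei et al. pool the triplet members and model them as $3N_{US}$ i.i.d. points. Their analysis thus takes place in the following model, with $n=3N_{US}$ and $m=N_U$.

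**Definition 2 (Pointwise Model).** *Let $x_1,\dots,x_n\sim Q$ and $x_{n+1},\dots,x_{n+m}\sim P_U$ be independent, where $Q$ is a probability law. Given real functions $\bar\ell_+$ and $\bar\ell_-$, set*

$$
\widehat R_{USU}(f)=\frac1n\sum_{i\le n}\bar\ell_+(f(x_i))+\frac1m\sum_{i>n}\bar\ell_-(f(x_i)),
\qquad R_{USU}(f)=\mathbb E\,\widehat R_{USU}(f).
\tag{1}
$$

For positive weights $w_\pm$, define the measure $Q_w=w_+\pi_+P_++w_-\pi_-P_-$. The next lemma describes actual triplets. It is not needed for Theorem 4 or Theorem 6.

**Lemma 3.** *A uniformly chosen member of a triplet has law $Q_w$, where*

$$
w_y=\frac23+\frac{1-\pi_{-y}^2}{3(1-\pi_+\pi_-)}.
\tag{2}
$$

*If $P_+\ne P_-$, the members of a triplet are dependent.*

See Appendix A for the proof. Any two distinct weights lead to a risk identity.

**Theorem 4.** *For $w_+\ne w_-$, define*

$$
\bar\ell_+(z)=\frac{\ell(z,+1)-\ell(z,-1)}{w_+-w_-},\qquad
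\bar\ell_-(z)=\frac{w_+\ell(z,-1)-w_-\ell(z,+1)}{w_+-w_-}.
\tag{3}
$$

*Whenever $\ell(f(\cdot),\pm1)$ are $P_U$-integrable,*

$$
R(f)=\int\bar\ell_+(f)\,dQ_w+\int\bar\ell_-(f)\,dP_U .
$$

See Appendix B for the proof. With $w_y=2\pi_y/(1-\pi_+\pi_-)$, the measure $Q_w$ is the $\widetilde P_{US}$ of Wei et al., and (3) becomes

$$
\bar\ell_+(z)=\frac{1-\pi_+\pi_-}{2(\pi_+-\pi_-)}\big[\ell(z,+1)-\ell(z,-1)\big],\qquad
\bar\ell_-(z)=\frac{\pi_+\ell(z,-1)-\pi_-\ell(z,+1)}{\pi_+-\pi_-}.
\tag{4}
$$

These are exactly their corrected losses, so this case is their Theorem 4.

**Normalization.** The measure $\widetilde P_{US}$ is not a probability law. Its mass is

$$
\kappa=\frac{2(\pi_+^2+\pi_-^2)}{1-\pi_+\pi_-}\in\Big(\frac43,\,2\Big).
$$

The original Theorem 4 is therefore an identity between integrals. In the original Theorem 6, by contrast, $R_{USU}$ must be the mean of $\widehat R_{USU}$, as in (1), because its concentration argument requires this. If $R_{USU}$ is read there as $R$ and the estimator is left unchanged, the statement is false (Appendix F). We prove the bound for every sampling law $Q$, and Corollary 7 restores the link to $R$.

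### Estimation Error Bound

Assume that $|\bar\ell_\pm|\le C_\phi$ and that $\bar\ell_\pm$ are $L_\phi$-Lipschitz, on an interval $I$ containing the values of all $f\in\mathcal F$. Let $\hat f$ minimize $\widehat R_{USU}$ over $\mathcal F$, and let $f^*$ minimize $R_{USU}$. These are the meanings the symbols have in the original proof. In particular, its contraction step uses $L_\phi$ as a Lipschitz constant of the corrected losses.

The one lemma we need concerns a single observation.

**Lemma 5.** *Let $\mathcal F$ be finite, let $a:\mathcal F\to\mathbb R$ be arbitrary, and let $g$ be $L$-Lipschitz on $I$. For a random instance $x$ with every $f(x)$ integrable, and an independent uniform sign $\sigma$,*

$$
\mathbb E\max_{f}\big\{a(f)+\mathbb E g(f(x))-g(f(x))\big\}
\le\mathbb E\max_f\big\{a(f)+2L\sigma f(x)\big\}.
$$

See Appendix C for the proof. Since the offset $a$ is arbitrary, it can hold the contributions of all the other observations. This gives the main result.

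**Theorem 6.** *In the pointwise model, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R_{USU}(\hat f)-R_{USU}(f^*)\le
2L_\phi\big[\mathfrak R_n^Q(\mathcal F)+\mathfrak R_m^{P_U}(\mathcal F)\big]
+2C_\phi\sqrt{2\Big(\frac1n+\frac1m\Big)\ln\frac1\delta}.
\tag{5}
$$

See Appendix D for the proof. Take $n=3N_{US}$ and $m=N_U$. Rademacher complexities are nonnegative and $\sqrt{s+t}\le\sqrt s+\sqrt t$, so the right side of (5) is at most

$$
4L_\phi\mathfrak R_{3N_{US}}^Q(\mathcal F)+4L_\phi\mathfrak R_{N_U}^{P_U}(\mathcal F)
+2C_\phi\sqrt{\frac{2\ln(4/\delta)}{3N_{US}}}+2C_\phi\sqrt{\frac{2\ln(4/\delta)}{N_U}}.
\tag{6}
$$

This is the bound of Wei et al., who write $\mathfrak R_{N_{US}}$ for the complexity at sample size $3N_{US}$. If the complexities at sample size $N$ are $O(N^{-1/2})$, the error is $O_p(N_{US}^{-1/2}+N_U^{-1/2})$.

Whenever $Q=Q_w$ and the losses are those in (3), Theorem 4 gives $R_{USU}=R$, so (5) bounds the excess classification risk. The following corollary covers the two remaining issues, normalization and dependence.

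**Corollary 7.** *Each bound below holds with probability at least $1-\delta$.*

*(a) In the pointwise model with $Q=\widetilde P_{US}/\kappa$, $n=3N_{US}$ and $m=N_U$, use the losses (4) and multiply the first sum in (1) by $\kappa$. Suppose that $\ell(z,y)=\phi(yz)$ and $I=-I$. Then $R(\hat f)-\min_{\mathcal F}R$ is at most (6), with the constants $L_\phi,C_\phi$ of the unscaled losses (4).*

*(b) For triplets drawn as in Definition 1, form $\widehat R_{USU}$ from all $3N_{US}$ members, using the losses (3) with the weights (2). Then $R(\hat f)-\min_{\mathcal F}R$ is at most the right side of (5), with $n=N_{US}$, $m=N_U$, $Q=Q_w$ and the constants of these losses.*

See Appendix E for the proof. Part (a) includes the square loss with bounded scores. Part (b) needs no independence within a triplet.

## Conclusion

The USimUL estimation error bound follows from one inequality about one observation, applied once along the sample. The risk identity is linear interpolation in the label weight. When the weights match the law of the data, the two results together bound the excess classification risk.

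## A. Proof of Lemma 3

The complement of $Y$ is $\{y'=y''=-y\}$. Hence, for $s=\pm1$,

$$
\Pr(Y\mid y=s)=1-\pi_{-s}^2,\qquad
\Pr(Y\mid y'=s)=\Pr(Y\mid y''=s)=1-\pi_+\pi_-=\Pr(Y).
$$

Conditioning on $Y$ does not change the law of the instances given their labels. By Bayes' rule, the first member has weights $(1-\pi_{-s}^2)/(1-\pi_+\pi_-)$, and the other two have weights $1$. Averaging gives (2).

Given $Y$, the indicators of $y'=+1$ and $y''=+1$ have covariance $\gamma=\pi_+^3/(1-\pi_+\pi_-)-\pi_+^2<0$. The indicators of $x'\in S$ and $x''\in S$ then have covariance $\gamma\,(P_+(S)-P_-(S))^2$. If $P_+\ne P_-$, this is nonzero for some $S$. $\square$

## B. Proof of Theorem 4

The quantities in (3) are the slope and intercept of the line through $(w_+,\ell(z,+1))$ and $(w_-,\ell(z,-1))$. That is,

$$
\ell(z,y)=w_y\,\bar\ell_+(z)+\bar\ell_-(z)\qquad(y=\pm1).
\tag{7}
$$

Put $z=f(x)$ and take the expectation over $(x,y)$. $\square$

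## C. Proof of Lemma 5

Give half of the offset to each of the two loss terms, and maximize them separately. The left side of the lemma is then at most

$$
\begin{aligned}
&\max_f\Big\{\tfrac{a(f)}2+\mathbb E g(f(x))\Big\}+\mathbb E\max_h\Big\{\tfrac{a(h)}2-g(h(x))\Big\}\\
&\qquad\le\mathbb E\max_{f,h}\Big\{\tfrac{a(f)+a(h)}2+g(f(x))-g(h(x))\Big\}\\
&\qquad\le\mathbb E\max_{f,h}\Big\{\tfrac{a(f)+a(h)}2+L\,|f(x)-h(x)|\Big\},
\end{aligned}
$$

by $\max\mathbb E\le\mathbb E\max$ and the Lipschitz property. Since $f$ and $h$ can be exchanged, dropping the absolute value does not change the last maximum. That maximum therefore equals

$$
\tfrac12\max_f\{a(f)+2Lf(x)\}+\tfrac12\max_h\{a(h)-2Lh(x)\},
$$

whose expectation is the right side of the lemma. $\square$

## D. Proof of Theorem 6

Put $(c_i,g_i)=(1/n,\ \bar\ell_+/n)$ for $i\le n$ and $(c_i,g_i)=(1/m,\ \bar\ell_-/m)$ for $i>n$. Let

$$
\Delta_i(f)=\mathbb E g_i(f(x_i))-g_i(f(x_i)),
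$$

so that $\sum_i\Delta_i=R_{USU}-\widehat R_{USU}$. Since $\widehat R_{USU}(\hat f)\le\widehat R_{USU}(f^*)$,

$$
R_{USU}(\hat f)-R_{USU}(f^*)\le Z:=\sup_{f\in\mathcal F}\sum_i\big[\Delta_i(f)-\Delta_i(f^*)\big].
$$

Write $B=2L_\phi[\mathfrak R_n^Q(\mathcal F)+\mathfrak R_m^{P_U}(\mathcal F)]$ and $v=\sum_ic_i^2=1/n+1/m$. We claim that

$$
\mathbb E e^{\lambda Z}\le\exp\big(\lambda B+2\lambda^2C_\phi^2v\big)\qquad(\lambda>0).
\tag{8}
$$

By the countability convention and monotone convergence, it suffices to prove this when $f$ ranges over a finite subclass. Take independent uniform signs $\sigma_i$ and define

$$
V_k=\mathbb E\Big[\max_f\Big\{\sum_{i\le k}\big[\Delta_i(f)-\Delta_i(f^*)\big]+2L_\phi\sum_{i>k}c_i\sigma_if(x_i)\Big\}\ \Big|\ x_1,\dots,x_k\Big].
$$

Then $V_0\le B$ and $V_{n+m}=Z$. Fix $x_1,\dots,x_{k-1}$ and regard $V_k$ as a function of $x_k$.

*Its mean is at most $V_{k-1}$.* The expressions maximized in $V_k$ and $V_{k-1}$ differ only in their $k$th term. Condition on the sum $a(\cdot)$ of the other terms, which is independent of $(x_k,\sigma_k)$. The term $\Delta_k(f^*)$ comes out of the maximum and has mean zero. Now apply Lemma 5 with $g=g_k$ and $L=L_\phi c_k$.

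*It lies within $2C_\phi c_k$ of a constant.* Indeed, $x_k$ enters only through $g_k(f^*(x_k))-g_k(f(x_k))$, which is at most $2C_\phi c_k$ in absolute value for every $f$.

Any random variable $W$ lying within $r$ of a constant satisfies $\ln\mathbb E e^{\lambda W}\le\lambda\mathbb EW+\lambda^2r^2/2$ (Hoeffding's lemma). To see this, note that the left side has value $0$ and slope $\mathbb EW$ at $\lambda=0$. Its second derivative is the variance of $W$ under an exponentially reweighted law, and so is at most $r^2$. Consequently,

$$
\mathbb E\big[e^{\lambda V_k}\mid x_1,\dots,x_{k-1}\big]\le\exp\big(\lambda V_{k-1}+2\lambda^2C_\phi^2c_k^2\big).
$$

Iterating over $k$ proves (8). Markov's inequality with $\lambda=t/(4C_\phi^2v)$ now gives

$$
\Pr(Z>B+t)\le\exp\big(-t^2/(8C_\phi^2v)\big).
$$

The choice $t=2C_\phi\sqrt{2v\ln(1/\delta)}$ yields (5). $\square$

## E. Proof of Corollary 7

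(a) By Theorem 4, the rescaled estimator has mean $R$. Its losses $\kappa\bar\ell_+$ and $\bar\ell_-$ are $2L_\phi$-Lipschitz, because $\kappa<2$. Averaging (7) over $y$ gives $\kappa\bar\ell_++\bar\ell_-\ge0$, so $\kappa\bar\ell_+\ge-C_\phi$ on $I$. Since $\ell(z,y)=\phi(yz)$, the function $\bar\ell_+$ is odd, and therefore $|\kappa\bar\ell_+|\le C_\phi$ on $I$. Theorem 6 with constants $(2L_\phi,C_\phi)$ gives a bound no larger than (6).

(b) We use an averaging device of Hoeffding (1963). Select one member of each triplet, uniformly and independently. By Lemma 3, the selected points and the unlabeled data follow the pointwise model with $n=N_{US}$ and $Q=Q_w$. The weights (2) are distinct because $\pi_+\ne\pi_-$, so the resulting estimator $\widehat R'$ has mean $R$ by Theorem 4.

Let $Z'$ be the supremum of Appendix D for $\widehat R'$. The estimator built from all members equals $\mathbb E[\widehat R'\mid\text{data}]$. Its minimizer therefore has excess risk at most $\mathbb E[Z'\mid\text{data}]$. By Jensen's inequality, this variable inherits (8) from $Z'$. Markov's inequality finishes the proof as before. $\square$

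## F. Why the Normalization Matters

Take $\pi_+=0.6$ and $\ell(z,y)=(1-yz)^2$, and let $\mathcal F$ consist of the constant functions $+1$ and $-1$. With the printed losses (4), every data set gives

$$
\widehat R_{USU}(z)=\bar\ell_+(z)+\bar\ell_-(z)=-0.1\,\ell(z,+1)+1.1\,\ell(z,-1).
$$

Thus $\widehat R_{USU}(+1)=4.4$ and $\widehat R_{USU}(-1)=-0.4$, so $\hat f=-1$. But $R(+1)=1.6$ and $R(-1)=2.4$. The excess classification risk is $0.8$ at every sample size, whereas (6) tends to zero. Hence (6) cannot bound the excess classification risk of the printed estimator, however the data are sampled.

## G. Comparison with the Standard Proof

The table compares the two proofs with all cited results written out.

| Ingredient | Standard proof | Appendices C and D |
|---|---|---|
| Second sample and sign swapping | Needed for symmetrization | Absent |
| Rademacher complexity of the loss class | Intermediate quantity | Absent |
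| Inductions over the sample | Two (concentration, contraction) | One |
| One-coordinate Lipschitz comparison | Inside the contraction lemma | Lemma 5 |
| Hoeffding's lemma | Inside McDiarmid's inequality | Proved where used |
| Tail events | Four in Wei et al.; fewer in one-sided versions | One |

## H. Limitations

The sample size $3N_{US}$ in (6) relies on the pointwise model, here as in the original paper. For actual triplets, Corollary 7(b) has $N_{US}$ in its place, which gives the same parametric rate. Like the original theorem, our results are upper bounds and do not establish minimax optimality. We do not address the non-negative risk corrections, the privacy claims or the experiments of Wei et al.
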